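# Estimation and Inference for Win Measures with Arbitrarily Many Incomplete Endpoints: A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Win measures compare treated and control participants on a hierarchy of endpoints. Current weighting estimators for missing endpoints use each record only up to its first missing entry, so the sample size they need can grow exponentially with the number $K$ of endpoints. We determine when this cost can be avoided. Suppose that each endpoint is missing at random given covariates and the earlier observed data, and is observed with a known conditional probability of at least $\rho$. The outcome distributions are unrestricted and may be ordinal, continuous or mixed. We prove that root-$n$ estimation uniformly in $K$ is possible if and only if $\rho>1/2$, even when no record is complete. In that range we construct uniformly valid confidence intervals and determine the asymptotic minimax risk within a factor of two. For $\rho<1/2$, the minimax mean squared error is $n^{-\rho/(1-\rho)}$ up to logarithmic factors. Averages of pairwise scores have a strictly worse threshold, $\rho=1/\sqrt3$. For moderate missingness, a closed-form correction of the standard win statistic is exactly unbiased, and its variance bound is free of $K$.

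## 1 Introduction

Hierarchical composite endpoints allow a randomized trial to weigh several outcomes by clinical importance. A treated and a control participant are compared on the most important endpoint, and the comparison moves down the hierarchy only in case of a tie. The resulting win and loss probabilities define the win ratio (WR; Pocock et al., 2012), the net benefit (NB; Buyse, 2010), the win odds (WO), and the desirability of outcome ranking (DOOR; Evans and Follmann, 2016).

Missing endpoints are a basic obstacle to this analysis. The standard approach passes over any endpoint that is missing for either member of a pair. It is biased even when data are missing completely at random (Li et al., 2024; Deltuvaite-Thomas and Burzykowski, 2025). Liu et al. (2026a) removed the bias for ordinal endpoints with inverse probability weighted (IPW) and augmented IPW (AIPW) estimators of joint cell probabilities. These estimators discard every outcome that follows a missing one, and they need the probability of a complete record to be bounded away from zero. Liu et al. left open how to use the discarded outcomes, and how to handle many endpoints, continuous endpoints, and missingness that depends on observed outcomes. Behind these problems lies one question: *how much missingness can a win measure tolerate when the hierarchy is long and the outcomes are not modeled?*

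Several other methods address incomplete comparisons. Dong et al. (2020) and Fang and Li (2026) weight censored survival endpoints, and Liu et al. (2026b) treat two endpoints subject to censoring and missingness. Péron et al. (2021) impute uninformative pairs from informative ones, while Li, Lei and Dong (2026) use outcome models at each level. To our knowledge, none of these methods has a guarantee that is uniform in the number of endpoints.

The closest mathematical work concerns *lossy population recovery*, the estimation of the probability of a binary string from copies with randomly erased bits (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy, Suresh and Wu (2017) showed that one such probability has minimax risk of order $1/n$ when bits are retained with probability $\rho\ge1/2$, and $n^{-\rho/(1-\rho)}$ up to logarithms otherwise; see also De et al. (2017). We borrow alternating weights, prefix searches and generating functions from this literature. Its results do not give our upper bounds. A win measure sums exponentially many products of cell probabilities, both factors are unknown, and the available bounds for recovering all cells depend on $K$.

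Our contributions are as follows. First, we show that the standard win score is, up to scale, the first term of an exactly unbiased alternating series. Second, we construct an asymptotically normal estimator for every $\rho>1/2$, with an error bound free of $K$. Third, we prove lower bounds that match the upper bounds in exponent at every $\rho$. They show that the whole class of pairwise statistics is suboptimal under heavy missingness. Table 1 summarizes the thresholds.

**Table 1.** Root-$n$ estimation uniformly in the number of endpoints.

| Estimators | Root-$n$ rate | Tolerated missingness per endpoint |
|---|---|---|
| Those that stop at the first missing entry | for no $\rho<1$ | none |
| Unbiased alternating-weight estimator | if $\rho>1/\sqrt2$ | about 29% |
| Best average of pairwise scores | if $\rho>1/\sqrt3$, not if $\rho<1/\sqrt3$ | about 42% |
| Best estimator | if and only if $\rho>1/2$ | below 50% |

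Section 2 introduces the model and the estimators. Section 3 gives the minimax rates, and Section 4 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Problem set-up and assumptions

We observe two independent samples of $n$ i.i.d. participants each. A treated participant has covariates $X$ and outcomes $Y=(Y_1,\dots,Y_K)\in\mathbb R^K$, listed from highest to lowest priority, with larger values better. Let $R_k$ indicate that $Y_k$ is observed. The *record* is $O=(X,R_1,R_1Y_1,\dots,R_K,R_KY_K)$, and $O_{<k}$ consists of $X$ and the data on the first $k-1$ endpoints. Primes denote the same quantities in the control arm.

**Assumption 1 (Missingness mechanism and positivity).** For some $\rho\in(0,1)$ and every $k$:

1. $\Pr(R_k=1\mid X,Y,R_1,\dots,R_{k-1})=\pi_k(O_{<k})$;
2. $\pi_k\ge\rho$.

The same conditions hold in the control arm with functions $\pi'_k$.

This is a sequential, nonmonotone missing-at-random mechanism of the kind studied by Robins and Gill (1997). It neither implies nor is implied by the assumption of Liu et al. (2026a). It excludes permanent dropout, but it allows dependence on observed outcomes, and a complete record may have probability as small as $\rho^K$. The propensity scores $\pi_k,\pi'_k$ are treated as known except in Theorem 2(ii) and Section 3.3.

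Throughout, write
$$\lambda_r=\frac{1-r}{r},\qquad \lambda=\lambda_\rho,\qquad V(r)=\frac{3-2r}{2r-1}\quad(r>1/2).$$
The positive constants $c,C$ depend only on $\rho$, and on $r$ where it appears. Bounds involving them are asserted for all $n$ above a constant of the same kind. None depends on $K$ or on the outcome distributions. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

### 2.2 Target win measures

Fix $\sigma_+,\sigma_-\in[-1,1]$ and let $\sigma(v,v')=\sigma_+I(v>v')+\sigma_-I(v<v')$. Define $g(y,y')=\sigma(y_k,y'_k)$ at the first $k$ with $y_k\ne y'_k$, and $g(y,y)=0$. Our target is
$$\theta=\mathbb E\,g(Y,Y')=\sigma_+p_W+\sigma_-p_L,$$
where $p_W=\Pr(Y\succ Y')$, $p_L=\Pr(Y\prec Y')$, and $\prec$ is the lexicographic order. This covers $p_W$, $p_L$ and $\theta_{\rm NB}=p_W-p_L$. The other measures are
$$\theta_{\rm WR}=\frac{p_W}{p_L},\qquad \theta_{\rm WO}=\frac{1+\theta_{\rm NB}}{1-\theta_{\rm NB}},\qquad \theta_{\rm DOOR}=\frac{1+\theta_{\rm NB}}2.$$

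### 2.3 Existing estimation approaches

A *visible difference* between two records is an endpoint at which both are observed and their values differ. Let $s(O,O')=(s_1,s_2,\dots)$ list the values of $\sigma$ at the visible differences in order of priority, followed by zeros. Write $\langle a,s\rangle=\sum_ba_bs_b$.

A *pairwise estimator* has the form $n^{-2}\sum_{i,j}h(O_i,O'_j)$, where the score $h$ is a fixed function that may depend on $n$, $K$ and the propensity scores. The standard approach takes $h=s_1$.

A *prefix estimator* uses no outcome that follows a missing entry in the same record. Complete-case analysis and the IPW and AIPW estimators of Liu et al. (2026a) are of this type.

**Proposition 1.** *If $\pi_k=\pi'_k=\rho$ for all $k$, every prefix estimator of $\theta_{\rm NB}$ has worst-case mean squared error at least $(1-n\rho^K)/4$.*

*Proof.* Let every outcome be zero, except that $Y_K$ is identically $0$ or identically $1$ in the treated arm. The two targets differ by one. A prefix estimator has the same input in both cases unless some treated record is complete, which has probability at most $n\rho^K$. ∎

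### 2.4 Proposed alternating-weight estimator

Let $k_1<k_2<\cdots$ be the visible differences and put $w_b=1/(\pi_{k_b}\pi'_{k_b})$. Let $\widehat\theta^{\rm alt}$ be the pairwise estimator with score
$$h^{\rm alt}(O,O')=\sum_{b\ge1}s_b\,w_b\prod_{j<b}(1-w_j).\tag{1}$$
If $\pi_k\pi'_k\equiv r$, this is $\langle\bar a^r,s\rangle$ with $\bar a^r_b=r^{-1}(-\lambda_r)^{b-1}$. With 20% missingness in both arms, for example, the standard weights $(1,0,0,\dots)$ become $(1.56,-0.88,0.49,\dots)$.

**Theorem 2.** *Suppose that Assumption 1 holds with $\rho>1/2$, and that $\pi_k\pi'_k\ge r>1/2$ for all $k$.*

*(i) We have $|h^{\rm alt}|\le1/(2r-1)$ and*
$$\mathbb E\,\widehat\theta^{\rm alt}=\theta,\qquad {\rm Var}(\widehat\theta^{\rm alt})\le\frac{2V(\rho)}n+\frac{V(r)}{n^2}.$$

*(ii) Let fitted propensity scores be computed from independent data and satisfy $\widehat\pi_k\widehat\pi'_k\ge r$. If $\mathbb E\sup|\widehat\pi_k-\pi_k|^2\le\zeta^2$ for each $k$ in both arms, then using them changes $\widehat\theta^{\rm alt}$ by at most $C\zeta$ in $L^2$.*

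The bound in (ii) allows a separate missingness model for every endpoint at no cost in $K$.

**Remark 1.** Let each endpoint be observed independently with probability $0.8$. Let the first $K-1$ endpoints be zero and the last be a fair coin in both arms. For NB, the IPW estimator of Liu et al. has asymptotic variance $0.5/(0.8^Kn)$, which is $1.53/n$ for $K=5$ and $4.66/n$ for $K=10$. The asymptotic variance of $\widehat\theta^{\rm alt}$ is $0.625/n$ for every $K$.

### 2.5 Reaching the threshold with reference records

A pair sees an endpoint only when both members are observed, so its effective observation probability is $\rho^2$. To do better, we learn a set of typical control records and let them stand in for missing entries. The construction has four steps.

**Step 1: thinning.** Keep each observed entry with probability $\rho/\pi_k(O_{<k})$, and do the same in the control arm. By Assumption 1, the new indicators are i.i.d. Bernoulli$(\rho)$ and independent of the outcomes. In Steps 2–4, records and indicators refer to the thinned data.

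**Step 2: damped weights.** For $T\ge1$, let
$$\Phi(u)=e^{-Tu}(1+\rho^2u)^{-2},\qquad F(u)=(1-1/u)\{1-\Phi(u)\}.$$
For $r\in\{\rho^2,\rho,1\}$, define weights $a^r$ by
$$\sum_{b\ge1}a^r_bw^b=F\{u_r(w)\},\qquad u_r(w)=1+\frac{w}{r(1-w)}.\tag{2}$$
Replacing $\Phi$ by $0$ gives the undamped weights $\bar a^r$; in particular, $\bar a^1=(1,0,0,\dots)$. Put $\|a\|_*=(\sum_bb^2a_b^2)^{1/2}$.

**Step 3: reference records.** Set aside $N$ control records as a pilot sample, and put
$$\epsilon=2\|a^1-\bar a^1\|_*+10(1+\|a^\rho\|_*)\sqrt{(\log N)/N}.$$
Consider a string $x$ of length at most $K$ whose entries are real numbers or a star, where a star counts as missing. Define
$$\widehat L(x)=\frac1N\sum_{i=1}^N\sum_{b=1}^Na_b^\rho\,I(\text{pilot record $i$ is below $x$ at their $b$th visible difference}).$$
Define $\widehat H(x)$ in the same way with "above". A pilot record is *active* if it has fewer than $N$ visible differences with $x$.

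For each level $p=j/m$, $j=1,\dots,m$, start from the empty string and do the following for $k=1,\dots,K$.

- If $\widehat L(x)+\widehat H(x)\ge1-3\epsilon$, fill the remaining entries with zeros and stop.
- Otherwise, let $\mathcal V$ be the set of values observed at endpoint $k$ among active records. If $\mathcal V$ is empty, append a star. If not, append the smallest $v\in\mathcal V$ with $\widehat H(xv)\le1-p$.

Such a $v$ always exists, because appending a star or $\max\mathcal V$ leaves $\widehat H$ unchanged. The resulting strings $t_1,\dots,t_m$ are the *reference records*. They approximate lexicographic quantiles of the control distribution.

**Step 4: the score.** Delete from all records the set $J$ of endpoints that are starred in some $t_j$, and renumber the rest. For a string $x$ of length $k-1$, let $m_x$ count the reference records that begin with $x$. We define a score $h_x(O,O')$, depending only on endpoints $k,k+1,\dots$, by backward recursion.

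- If no endpoint remains, $h_x=0$.
- If $m_x=0$, then $h_x=\langle a^{\rho^2},s\rangle$, with $s$ computed from the remaining endpoints.
- Otherwise, put $U=R_k/\rho$, $\xi=1-U$, $U'=R'_k/\rho$, $\xi'=1-U'$ and $\bar h_x=\sum_v(m_{xv}/m_x)h_{xv}$, and set

$$h_x=UU'\{\sigma(Y_k,Y'_k)+I(Y_k=Y'_k)h_{xY_k}\}+U\xi'h_{xY_k}+\xi U'h_{xY'_k}+\xi\xi'\bar h_x.\tag{3}$$

Only observed values enter (3). Its last three terms are mean-zero augmentations in the sense of Robins et al. (1994), chosen to prevent exponential growth of the variance.

For $\rho>1/2$, let $\beta=(1-\sqrt\lambda)/8$. Run Step 3 with the *undamped* weights, $N=\lceil n^{1-\beta/8}\rceil$ and $m=\lceil\sqrt n\rceil$. Run Step 4 with $T=(\beta/4)\log n$. Let $\widehat\theta^{\rm ref}$ be the average of $h_\emptyset(O_i,O'_j)$ over all treated records and all controls outside the pilot sample.

**Theorem 3.** *Suppose that Assumption 1 holds with $\rho>1/2$. Define*
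$$\phi_1(O)=\mathbb E\{\langle\bar a^\rho,s(O,Y')\rangle\mid O\}-\theta,\qquad \phi_0(O')=\mathbb E\{\langle\bar a^\rho,s(Y,O')\rangle\mid O'\}-\theta.$$
*These functions have mean zero, are bounded by $C$, and have variance at most $V(\rho)$. Moreover,*
$$\Big\|\widehat\theta^{\rm ref}-\theta-\frac1n\sum_{i=1}^n\phi_1(O_i)-\frac1n\sum_{j=1}^n\phi_0(O'_j)\Big\|_2\le Cn^{-1/2-c}.$$

### 2.6 Variance estimation

Arrange the scores in a matrix, with treated records as rows and controls as columns. Let $\widehat\Sigma$ be the sample variance of the row means plus the sample variance of the column means. Let $\Sigma={\rm Var}(\phi_1)+{\rm Var}(\phi_0)$.

**Corollary 4.** *Under the conditions of Theorem 3, the coverage of $\widehat\theta^{\rm ref}\pm z_{0.975}(\widehat\Sigma/n)^{1/2}$ tends to $0.95$. The convergence is uniform over $K$, the mechanisms, and all outcome distributions with $\Sigma$ above a fixed positive number. The same holds for $\widehat\theta^{\rm alt}$ under Theorem 2(i), with $\phi_1,\phi_0$ replaced by the centered projections of $h^{\rm alt}$.*

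Both estimators are linear in $(\sigma_+,\sigma_-)$, so the expansions hold jointly for $(p_W,p_L)$. The delta method then gives intervals for $\log\theta_{\rm WR}$ and $\log\theta_{\rm WO}$ when $p_W$ and $p_L$ are bounded away from zero.

## 3 Minimax Rates

### 3.1 General estimators

Define
$$\mathcal R_n(\rho)=\sup_{K,\pi,\pi'}\ \inf_{\widehat\theta}\ \sup\ \mathbb E(\widehat\theta-\theta_{\rm NB})^2.$$
The outer supremum is over $K$ and the mechanisms in Assumption 1. The inner supremum is over all laws of $(X,Y)$ and $(X',Y')$. The following is our main result.

**Theorem 5.**

*(a) If $\rho>1/2$, then*
$$\frac{3-2\rho}{2\rho-1}\le\liminf_{n\to\infty}n\mathcal R_n(\rho)\le\limsup_{n\to\infty}n\mathcal R_n(\rho)\le2\,\frac{3-2\rho}{2\rho-1}.$$

*(b) If $\rho=1/2$, then $n\mathcal R_n(\rho)\to\infty$ and $\mathcal R_n(\rho)\le Cn^{-1}(\log n)^5$.*

*(c) If $\rho<1/2$, then*
$$c\,n^{-\rho/(1-\rho)}(\log n)^{-2}\le\mathcal R_n(\rho)\le C\,n^{-\rho/(1-\rho)}(\log n)^5.$$

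*The upper bounds hold for every target $\theta$ of Section 2.2. The lower bounds already hold for binary endpoints that are missing independently and completely at random.*

Thus a polynomial rate free of $K$ is available at every $\rho>0$, whereas prefix estimators need $n$ of order at least $\rho^{-K}$. The lower bound in (c) is essentially due to Polyanskiy et al. (2017), since NB against a constant control can equal one minus a cell probability. Part (b) shows that win measures are strictly harder than cell probabilities, which remain root-$n$ estimable at $\rho=1/2$.

### 3.2 Pairwise estimators

Let $\mathcal R_n^{\rm pair}(\rho)$ be the same risk with the infimum restricted to pairwise estimators.

**Theorem 6.** *If $\rho>1/\sqrt3$, then $\mathcal R_n^{\rm pair}(\rho)\le C/n$. If $\rho<1/\sqrt3$, then*
$$c\,n^{-2\rho^2/(1-\rho^2)}(\log n)^{-2}\le\mathcal R_n^{\rm pair}(\rho)\le C\,n^{-2\rho^2/(1-\rho^2)}(\log n)^4.$$

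For every $\rho<1/\sqrt3$, this exponent is smaller than $\min\{1,\rho/(1-\rho)\}$. Every rule that scores pairs one at a time then loses a power of $n$.

### 3.3 Unknown propensity scores

**Proposition 7.** *(i) Suppose that the $\pi_k$ and $\pi'_k$ are $2K$ unknown constants, each at least $\rho$. For every $\rho_*\in(0,\rho)$, some estimator attains the upper bound of Theorem 5 at $\rho_*$, up to a factor depending only on $(\rho,\rho_*)$. In particular, the rate $1/n$ is attainable whenever $\rho>1/2$.*

*(ii) Suppose that fitted propensity scores, bounded below by $\rho$, are obtained from independent data. In each arm, let the Kullback–Leibler divergence of the true law of one record relative to its law under the fitted mechanism be $O_p(1/n)$. Then the estimators computed with the fitted scores attain the rates of Theorem 5 in probability.*

Part (i) covers the missingness model in Setting I of Liu et al. (2026a). The condition in (ii) is the usual rate for a regular missingness model with a fixed number of parameters.

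## 4 Concluding Remarks

Win measures can be estimated without complete records, outcome models, or a limit on the length of the hierarchy. Under intermittent missingness, the attainable rate is governed by the conditional probability of observing one endpoint. The outcomes recorded after a missing entry make this possible.

Several limitations remain. First, permanent dropout is a different problem. It leaves only prefix data, so the argument of Proposition 1 applies to every estimator. Second, the estimators are not doubly robust, and the intervals in Corollary 4 do not account for fitted propensity scores. Third, the tuning of $\widehat\theta^{\rm ref}$ is designed for the proof, and its remainder decays slowly. We expect $\widehat\theta^{\rm alt}$ to be the useful estimator at ordinary sample sizes, and we do not claim that it is efficient at each distribution. Finally, the factor of two, the logarithmic gaps, and the boundary case $\rho=1/\sqrt3$ of Theorem 6 remain open.

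# Appendix

## A Technical Proofs

We repeatedly use the Hoeffding decomposition. The average of a score $h$ over $n\times n'$ pairs is the sum of its mean, the sample means of its two centered projections, and a remainder. These terms are orthogonal, and the remainder has norm at most $\|h\|_2/\sqrt{nn'}$.

### A.1 Theory of the alternating-weight estimator

*Proof of Theorem 2.* Since $w_b\le1/r$ and $|1-w_b|\le\lambda_r<1$, summing a geometric series gives $|h^{\rm alt}|\le1/(2r-1)$.

Condition on both participants' covariates and complete outcomes. Let $d_1<\dots<d_l$ be the endpoints at which the outcomes differ. Let $\sigma_1,\dots,\sigma_l$ be the corresponding values of $\sigma$, and put $\sigma_{l+1}=0$. Define
$$\Pi_b=\prod_{j\le b}\Big(1-\frac{R_{d_j}R'_{d_j}}{\pi_{d_j}\pi'_{d_j}}\Big),\qquad\Pi_0=1.$$
An invisible difference contributes the factor one, so
$$h^{\rm alt}=\sum_{b=1}^l\sigma_b(\Pi_{b-1}-\Pi_b)=\sigma_1+\sum_{b=1}^l(\sigma_{b+1}-\sigma_b)\Pi_b.\tag{A.1}$$
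Given all earlier indicators, each factor has mean zero and variance at most $\lambda_r$. Hence the $\Pi_b$, $b\ge1$, are centered and orthogonal, with $\mathbb E\Pi_b^2\le\lambda_r^b$. Equality holds when $\pi_k\pi'_k\equiv r$. As $\sigma_1=g(Y,Y')$, the score is unbiased, and
$$\mathbb E(h^{\rm alt})^2\le1+\frac{4\lambda_r}{1-\lambda_r}=V(r).$$

Integrating out the control indicators, from last to first, replaces each $R'_k/\pi'_k$ in (A.1) by one. The same argument then bounds the second moment of the resulting score, and hence of the treated projection, by $V(\rho)$. The control projection is symmetric. This proves (i).

For (ii), the derivative of (1) with respect to $w_b$ is $\prod_{j<b}(1-w_j)$ times the difference between $s_b$ and a series of the form (1). It is therefore bounded by $C\lambda_r^{b-1}$ when all weights lie in $[1,1/r]$. The fitted scores are independent of $k_b$, so $\|\widehat w_b-w_b\|_2\le C\zeta$. Minkowski's inequality completes the proof. ∎

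### A.2 The damped weights

By the Cauchy–Schwarz inequality and Parseval's identity, if $A(w)=\sum_{b\ge1}a_bw^b$, then
$$\sum_b|a_b|\le2\|a\|_*,\qquad\sum_{b>N}|a_b|\le\frac{\|a\|_*}{\sqrt N},\qquad\|a\|_*\le\sup_{|w|<1}|A'(w)|.\tag{A.2}$$

**Lemma A.1.** *(i) Let $r,rr'\in\{\rho^2,\rho,1\}$. If $\tilde s$ is obtained by keeping each term of a finite sequence $s$ independently with probability $r'$, then $\mathbb E\langle a^{rr'},\tilde s\rangle=\langle a^r,s\rangle$. The same holds for the undamped weights.*

*(ii) If $r>1/2$, then $\|a^r-\bar a^r\|_*\le CTe^{T(\lambda_r-1)/2}$ and $\|a^r\|_*\le C$.*

*(iii) If $r\le1/2$, then $\|a^r\|_*\le CT^2e^{T(\lambda_r-1)/2}$.*

*Proof.* The index of the $b$th retained term has generating function $\varphi(z)^b$, where $\varphi(z)=r'z/\{1-(1-r')z\}$. The expected weight of $s_d$ is therefore the coefficient of $z^d$ in $F[u_{rr'}\{\varphi(z)\}]$. Since $u_{rr'}\circ\varphi=u_r$, part (i) follows.

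The map $u_r$ sends the unit disc into the half-plane ${\rm Re}\,u\ge(1-\lambda_r)/2$, and
$$|u_r'|=|1-r+ru_r|^2/r\le C(1+|u_r|)^2.$$
On this half-plane, ${\rm Re}(1+\rho^2u)\ge1/2$. Consequently,
$$|\Phi^{(j)}(u)|\le CT^je^{T(\lambda_r-1)/2}(1+|u|)^{-2},\qquad j=0,1,2.$$

If $r>1/2$, the half-plane is bounded away from zero. The derivative of $(1-1/u)\Phi(u)$ is then at most $CTe^{T(\lambda_r-1)/2}(1+|u|)^{-2}$ in modulus. The chain rule, (A.2) and $\|\bar a^r\|_*<\infty$ give (ii).

If $r\le1/2$, we have $|F'(u)|\le CT^2e^{T(\lambda_r-1)/2}(1+|u|)^{-2}$. For $|u|\ge1$ this follows by differentiation. For $|u|\le1$ it follows from $F(u)=(1-u)\int_0^1\Phi'(tu)\,dt$, since the half-plane contains zero. This gives (iii). ∎

### A.3 The reference records

**Lemma A.2.** *Run Step 3 with damped weights, or with undamped weights if $\rho>1/2$. Put $\delta=9\epsilon+1/m$.*

*(i) For every $k$, $\Pr(k\in J)\le CN^{-2}$.*

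*(ii) With probability at least $1-CN^{-2}$, every string $x$ with $\Pr(Y'\text{ begins with }x)>2\delta$ agrees outside $J$ with the beginning of some $t_j$.*

*(iii) For each fixed $y\in\mathbb R^K$, with probability at least $1-CN^{-2}$,*
$$\Big|\frac1m\sum_{j=1}^ms_1(y,t_j)-\mathbb E\,g(y,Y')\Big|\le2\delta.$$

*Proof.* Condition on the complete pilot outcomes $y_1,\dots,y_N$. For a star-free string $z$ of length $k$, let $L(z)$ and $H(z)$ be the fractions of $i$ with $y_{i,1:k}\prec z$ and $y_{i,1:k}\succ z$.

*Few endpoints matter.* Let $M=\lceil2N/\rho\rceil$. For each pair of pilot outcomes, take the first $M$ endpoints at which they differ, or all of them if there are fewer. Let $S$ consist of these endpoints and a further set $S_0$ of at most $N$ endpoints, chosen without reference to the indicators. Then $|S|\le CN^3$. With probability at least $1-CN^{-2}$, the following three statements hold.

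- (a) If $y_i$ and $y_l$ differ at $M$ or more endpoints, record $i$ is observed at $N$ or more of the first $M$.
- (b) If $k\in S$ and at least $\epsilon N$ outcomes begin with $y_{l,1:k-1}$, one of those records is observed at $k$.
- (c) For all $k\in S$, all $l$ and all $v\in\mathbb R$, the string $z=(y_{l,1:k-1},v)$ satisfies $|\widehat L(z)-L(z)|\le\epsilon$ and $|\widehat H(z)-H(z)|\le\epsilon$.

Indeed, (a) fails with probability at most $N^2e^{-N/4}$, and (b) with probability at most $N|S|(1-\rho)^{\sqrt N}$. In (c), Lemma A.1(i) and (A.2) bound each bias by $2\|a^1-\bar a^1\|_*+\|a^\rho\|_*/\sqrt N$. The summands are independent and bounded by $2\|a^\rho\|_*$, so Hoeffding's inequality bounds each failure probability by $2N^{-10}$. For each $(k,l)$, only $2N+1$ positions of $v$ relative to the $y_{ik}$ need to be considered. A union bound applies.

*An invariant of the search.* Assume (a)–(c) and fix a level $p$. We claim that the current string $x$ arises from a star-free string $z$ by starring endpoints outside $S$, and that
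$$|\widehat L(x)-L(z)|\le\epsilon,\quad|\widehat H(x)-H(z)|\le\epsilon,\quad\widehat L(x)\le p+2\epsilon,\quad\widehat H(x)\le1-p.\tag{A.3}$$
This holds for the empty string. If the search does not stop at step $k$, then $L(z)+H(z)<1-\epsilon$, so more than $\epsilon N$ outcomes begin with $z$. All of their records are active. Let $y_l$ be one of them.

Suppose that $y_i$ differs from $y_l$ at an endpoint $k'\le k$ outside $S$. Then they differ at $M$ earlier endpoints in $S$. By (a), record $i$ has at least $N$ visible differences with $x$ before $k'$. It follows that the first $N$ visible differences of any record with $xv$ and with $zv$ coincide. Therefore
$$\widehat L(xv)=\widehat L(zv),\qquad\widehat H(xv)=\widehat H(zv)\qquad\text{for all }v.\tag{A.4}$$

If $k\notin S$, the same observation shows that every active record has $y_{ik}=y_{lk}$. The search appends $y_{lk}$ or a star, and we append $y_{lk}$ to $z$. None of the quantities in (A.3) changes.

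If $k\in S$, then $\mathcal V$ is nonempty by (b), so some value $v$ is appended to both strings. The first two bounds in (A.3) follow from (c) and (A.4), and the fourth holds by construction. If $v=\min\mathcal V$, then $\widehat L$ is unchanged. Otherwise, choose $v^-<v$ such that no $y_{ik}$ lies in $[v^-,v)$. The value $\widehat H(xv^-)$ equals the value at the predecessor of $v$ in $\mathcal V$, so it exceeds $1-p$. Hence
$$L(zv)=1-H(zv^-)<p+\epsilon,$$
and $\widehat L(xv)\le p+2\epsilon$. This proves the claim.

*Conclusion.* If the search stops early, at most a fraction $5\epsilon$ of the outcomes begin with $z$. Thus, in all cases, $t_j$ has a star-free completion $z_j$ with
$$L(z_j)\le j/m+8\epsilon,\qquad H(z_j)\le1-j/m+8\epsilon.$$
Let $\mathcal B$ be a set of the form $\{y':y'_{1:k}\prec x\}$ or $\{y':y'_{1:k}\preceq x\}$, and let $f$ be the fraction of pilot outcomes in it. If $z_j\in\mathcal B$, then $j/m\le f+8\epsilon$. If $z_j\notin\mathcal B$, then $j/m\ge f-8\epsilon$. So the fraction of the $z_j$ in $\mathcal B$ is within $8\epsilon+1/m$ of $f$.

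These sets are nested. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), their empirical probabilities all have error at most $\epsilon$, except with probability $2e^{-2N\epsilon^2}$. Hence, with probability at least $1-CN^{-2}$,
$$\sup_{\mathcal B}\big|m^{-1}\#\{j:z_j\in\mathcal B\}-\Pr(Y'\in\mathcal B)\big|\le\delta.\tag{A.5}$$

Taking $S_0=\{k\}$ proves (i). The set of strings beginning with $x$ is a difference of two of these sets, which proves (ii).

For (iii), let $S_0$ contain the first endpoint at which $y$ differs from each $y_l$. If $t_j$ is starred at $k$, then $z_j$ coincides with some $y_l$ through endpoint $k$. Since $k\notin S_0$, it cannot be the first difference between $y$ and $z_j$. Thus $s_1(y,t_j)=g(y,z_j)$, and (A.5) gives (iii). ∎

### A.4 Theory of the reference-record estimator

Let $\rho>1/2$, and write $\psi(O,y')=\langle\bar a^\rho,s(O,y')\rangle$. In the next lemma, the reference records are arbitrary and the endpoints in $J$ have been deleted. The complete outcomes $y,y'$ are fixed, so only the indicators are random.

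**Lemma A.3.** *(i) We have $|\mathbb E(h_\emptyset\mid O)-\psi(O,y')|\le CTe^{-T(1-\lambda)/2}$, and likewise with the arms exchanged.*

*(ii) We have $\mathbb Eh_\emptyset=g(y,y')$ unless $y$ and $y'$ share a prefix $x$ with $m_x=0$. In that case the difference is at most $CTe^{-T/2}$.*

*(iii) We have $\|h_\emptyset\|_2\le CT^2e^Tm^{1-\beta}$.*

*Proof.* Let $x$ have length $k-1$, with $m_x>0$, and write $v=y_k$ and $v'=y'_k$. Then (3) becomes
$$h_x=\begin{cases}h_{xv}+\xi\xi'(\bar h_x-h_{xv}),&v=v',\\[2pt] UU'\sigma(v,v')+\xi'h_{xv}+\xi h_{xv'}+\xi\xi'(\bar h_x-h_{xv}-h_{xv'}),&v\ne v'.\end{cases}\tag{A.6}$$
The variables $\xi,\xi'$ have mean zero and variance $\lambda$, and are bounded by one. They are independent of each other and of the scores on the right.

(i) Put $\mu_x=\mathbb E(h_x\mid O)$. By (A.6), $\mu_x=\mu_{xv'}$ if $v=v'$, and $\mu_x=U\sigma(v,v')+\xi\mu_{xv'}$ otherwise. The score $\psi$, computed from endpoint $k$ onward, obeys the same recursion. At the first prefix of $y'$ with $m_x=0$, if there is one, Lemma A.1(i) shows that the two quantities differ by at most $2\|a^\rho-\bar a^\rho\|_*$. The recursion cannot enlarge this difference, because $|\xi|\le1$. Now apply Lemma A.1(ii).

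(ii) By (A.6), $\mathbb Eh_x$ equals $\mathbb Eh_{xv}$ if $v=v'$, and equals $\sigma(v,v')$ otherwise. At a shared prefix with $m_x=0$, the mean is $\langle a^1,s(y,y')\rangle$. This is within $2\|a^1-\bar a^1\|_*$ of $g(y,y')$.

(iii) Scores with $m_x=0$ are bounded by $B=\max(1,2\|a^{\rho^2}\|_*)$. Since $\lambda_{\rho^2}<3$, we have $B\le CT^2e^T$. Put $\alpha=1-\beta$. We show by backward induction that, whenever $m_x\ge1$,
$$\|h_x\|_2\le G:=(2B/\beta)\,m_x^\alpha.$$
Let $q=m_{xv}/m_x$ and $q'=m_{xv'}/m_x$. Recall that $\sqrt\lambda=1-8\beta$.

*Case $v=v'$ and $q>0$.* The induction hypothesis gives
$$\|\bar h_x-h_{xv}\|_2\le\{(1-q)q^\alpha+(1-q)^{1+\alpha}\}G\le2^\beta(1-q)G.$$
By orthogonality, $\|h_x\|_2^2\le\{q^{2\alpha}+\lambda^24^\beta(1-q)^2\}G^2$. This is at most $G^2$, because $2\alpha\ge1$ and $\lambda2^\beta\le1$.

*Case $v=v'$ and $q=0$.* Here $\|h_x\|_2\le2B+\lambda G\le(\beta+\lambda)G\le G$.

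*Case $v\ne v'$.* Remove from (3) the term $UU'\sigma(v,v')$, the term $U\xi'h_{xv}$ if $q=0$, and the term $\xi U'h_{xv'}$ if $q'=0$. Their total norm is at most $2+2\sqrt2B\le3\beta G$. What remains is an orthogonal sum of multiples of $\xi'$, $\xi$ and $\xi\xi'$, as in (A.6). Its norm is at most $\sqrt\lambda\,G\,|Z_\alpha|$, where $q''=1-q-q'$ and
$$Z_\alpha=\big(q^\alpha,\ q'^\alpha,\ (1-q)q^\alpha+(1-q')q'^\alpha+q''^{\,1+\alpha}\big)\in\mathbb R^3.$$
Let $f=q^2+q'^2$. The third coordinate of $Z_1$ is $1-q''+q''^2-f$, which lies in $[0,1-f]$. Hence $|Z_1|^2\le f+(1-f)^2\le1$. Since $0\le t^\alpha-t\le\beta$ on $[0,1]$, we also have $|Z_\alpha-Z_1|\le\sqrt{11}\,\beta\le4\beta$. Therefore
$$\|h_x\|_2\le3\beta G+(1-8\beta)(1+4\beta)G\le G.\qquad∎$$

*Proof of Theorem 3.* The stated properties of $\phi_1$ and $\phi_0$ follow from Appendix A.1. Condition on the pilot sample and apply the Hoeffding decomposition with $n'=n-N\ge n/2$.

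*Remainder.* By Lemma A.3(iii), $\|h_\emptyset\|_2\le Cn^{1/2-\beta/4}(\log n)^2$. The remainder therefore has norm at most $Cn^{-1/2-\beta/4}(\log n)^2$.

*Mean.* Let $\kappa$ be the first endpoint at which a new pair $(Y,Y')$ differs, with $\kappa=\infty$ if there is none. By Lemma A.2(i), $\Pr(\kappa\in J)\le CN^{-2}$. When $\kappa\notin J$, deletion does not change $g(Y,Y')$.

In the original numbering, let $k(Y)$ be the smallest $k$ such that $Y_{1:k}$ disagrees with every reference record somewhere outside $J$. If $\kappa\notin J$ and the exception in Lemma A.3(ii) occurs, then $Y'$ begins with $Y_{1:k(Y)}$. On the event of Lemma A.2(ii), this has conditional probability at most $2\delta$. The pilot uses undamped weights, so $\delta\le C\sqrt{(\log N)/N}$. The conditional bias thus has norm at most
$$C(\delta Te^{-T/2}+N^{-1})\le Cn^{-1/2-\beta/16}(\log n)^{3/2}.$$

*Projections.* Deleting $J$ changes $\psi(O,Y')$ by at most
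$$C\sum_b\lambda^{b-1}I(\text{the $b$th visible difference lies in }J),$$
which has norm at most $C/N$. With Lemma A.3(i), this shows that the centered projections are within $Cn^{-c}$ of $\phi_1$ and $\phi_0$ in $L^2$. The differences are conditionally i.i.d. and centered, so their sample means have norm at most $Cn^{-1/2-c}$. Finally, restoring the $N$ pilot records to the mean of $\phi_0$ changes it by at most $C\sqrt N/n$ in $L^2$. ∎

*Proof of Corollary 4.* Each row or column mean differs from the corresponding projection by at most $C\|h_\emptyset\|_2/\sqrt n$ in $L^2$. It is therefore within $Cn^{-c}$ of $\theta+\phi_1(O_i)$ or $\theta+\phi_0(O'_j)$. The sample standard deviation is Lipschitz in the empirical $L^2$ norm, and $\phi_1,\phi_0$ are bounded. Hence $\widehat\Sigma-\Sigma\to0$ in probability, uniformly. Theorem 3 and the Berry–Esseen theorem give the coverage. The same argument applies to the bounded score $h^{\rm alt}$. ∎

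### A.5 Minimax upper bounds

*Theorem 5.* The upper bound in (a) follows from Theorem 3. For $\rho\le1/2$, run Steps 1–3 with $N=m=n$ and $T=\lambda^{-1}\log n$, and set
$$\widehat\theta=\frac1{nm}\sum_{i,j}\langle a^\rho,s(O_i,t_j)\rangle.$$
Given the controls, this is an average of $n$ i.i.d. terms bounded by $2\|a^\rho\|_*$. By Lemma A.1(i), its conditional mean is within $2\|a^1-\bar a^1\|_*$ of $m^{-1}\sum_j\mathbb E_Ys_1(Y,t_j)$. By Lemma A.2(iii), Fubini's theorem and Jensen's inequality, the latter is within $2\delta+C/n$ of $\theta$ in $L^2$. Thus
$$\|\widehat\theta-\theta\|_2\le C\Big\{Te^{-T/2}+T^2e^{T(\lambda-1)/2}\sqrt{(\log n)/n}\Big\}\le Cn^{-1/(2\lambda)}(\log n)^{5/2}.$$

*Theorem 6.* Let $\Lambda=\lambda_{\rho^2}=2\lambda+\lambda^2$, so that $\rho>1/\sqrt3$ exactly when $\Lambda<2$. Use the score $\langle a^{\rho^2},s(O,O')\rangle$ on thinned records, with $T=2(\log n)/\max(\Lambda,1)$. Lemma A.1 and the Hoeffding decomposition bound the root mean squared error by
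$$C\big(Te^{-T/2}+\|a^\rho\|_*/\sqrt n+\|a^{\rho^2}\|_*/n\big).$$
The first and third terms are at most $Cn^{-1/\max(\Lambda,1)}(\log n)^2$. If $\Lambda<2$, the second is at most $C/\sqrt n$. If $\Lambda>2$, it is at most $Cn^{-1/\Lambda}(\log n)^2$, because $\max(\lambda,1)\le\Lambda/2$. Averaging over the thinning gives a pairwise estimator in the original data with no larger risk. ∎

### A.6 Minimax lower bounds

Take $\pi_k=\pi'_k=\rho$, with no covariates.

**A block construction.** Divide $K=d\ell$ binary endpoints into $d$ consecutive blocks of length $\ell$, with signs $\tau_1,\dots,\tau_d\in\{-1,1\}$. The control outcome is constant: it is $0$ on blocks with $\tau_j=1$ and $1$ on the others. For a treated participant, draw $\omega\in\{0,1\}^d$ from an unknown law. Copy the control outcome and flip one uniformly chosen entry in each block with $\omega_j=1$.

Let $\tilde\omega_j$ indicate that a flip is observed in block $j$. Given $\tilde\omega_j=1$, the law of the observed block is fixed. Given $\tilde\omega_j=0$, the likelihood ratio of $\omega_j=1$ to $\omega_j=0$ is the fraction of missing entries in the block divided by $1-\rho$. This tends to one in $L^1$ as $\ell\to\infty$.

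The record can therefore be simulated from $\tilde\omega$, with a total variation error that vanishes uniformly. Estimators may be restricted to $[-1,1]$. Hence, for all $n$ and $d$, $\mathcal R_n(\rho)$ is at least the minimax risk given $n$ copies of $\tilde\omega$.

*Theorem 5(a) and (b).* Take alternating signs. By (A.1), the statistic
$$\psi(\tilde\omega)=\big\langle\bar a^\rho,(\tau_j)_{j:\tilde\omega_j=1}\big\rangle$$
is unbiased for $\theta_{\rm NB}$. The linear map from the law of $\omega$ to the law of $\tilde\omega$ is triangular and invertible. Near any law of $\omega$ with full support, the model for $\tilde\omega$ is thus a saturated multinomial model. In such a model, the local asymptotic minimax theorem bounds the limiting value of $n$ times the risk for $\mathbb E\psi$ from below by ${\rm Var}(\psi)$ (van der Vaart, 1998, Theorem 8.11).

Let the law of $\omega$ approach the uniform law on $(1,1,\dots,1)$ and $(0,1,\dots,1)$. At this limit $\theta_{\rm NB}=0$, and (A.1) gives
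$$\liminf_{n\to\infty}n\mathcal R_n(\rho)\ge1+4\sum_{b=1}^{d-2}\lambda^b.$$
As $d\to\infty$, the right side tends to $V(\rho)$ if $\rho>1/2$, and to infinity if $\rho=1/2$. ∎

For the remaining bounds, let ${\rm LC}(\mu,\nu)=\sum(\mu-\nu)^2/(\mu+\nu)$. This divergence dominates the squared Hellinger distance, is continuous in total variation, and cannot increase under a Markov kernel. The next lemma is a variant of the construction of Polyanskiy et al. (2017).

**Lemma A.4.** *For $r\in(0,1)$ and $T\ge1$, there are nonnegative integer variables $D^+,D^-$ with*
$$\Pr(D^+=0)-\Pr(D^-=0)=\delta_T:=e^{-T/2}/(11T)$$
*such that the laws $\nu^\pm$ of ${\rm Bin}(D^\pm,r)$ satisfy ${\rm LC}(\nu^+,\nu^-)\le Ce^{-T\lambda_r}$.*

*Proof.* Let $\Delta(z)=\sum_j\Delta_jz^j=\delta_T(1-z)^2e^{-Tz/(1-z)}$. On the unit disc,
$$|\Delta'(z)|\le5T\delta_T\,|e^{-Tz/(1-z)}|\le5T\delta_Te^{T/2}.$$
By (A.2), $\sum_j|\Delta_j|\le1$, and by Abel's theorem, $\sum_j\Delta_j=0$. Define
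$$\Pr(D^\pm=j)=\max(\pm\Delta_j,0)+\frac{1-\frac12\sum_i|\Delta_i|}{(j+1)(j+2)}.$$

The law $1/\{(j+1)(j+2)\}=\int_0^1(1-p)p^j\,dp$ is a mixture of geometric laws. Binomial thinning replaces $p$ by $p'=rp/(1-p+rp)$, and $dp/dp'\ge r$. Hence $\nu_b^\pm\ge r/\{2(b+1)(b+2)\}$.

The difference $\nu^+-\nu^-$ has generating function $\widetilde\Delta(w)=\Delta(1-r+rw)$. For $z=1-r+rw$ with $|w|<1$, we have ${\rm Re}\{z/(1-z)\}\ge(\lambda_r-1)/2$. Parseval's identity now gives
$${\rm LC}(\nu^+,\nu^-)\le C\Big\{|\widetilde\Delta(0)|^2+\sup_{|w|<1}|\widetilde\Delta'(w)|^2\Big\}\le CT^2\delta_T^2e^{-T(\lambda_r-1)}\le Ce^{-T\lambda_r}.\qquad∎$$

*Theorem 5(c).* Take all $\tau_j=1$, $r=\rho$ and $T=\lambda^{-1}\log n$. Let $\omega$ have $\min(D^\pm,d)$ ones at uniformly chosen positions. The two targets differ by $\delta_T$. The number of ones in $\tilde\omega$ is sufficient, and its law tends to $\nu^\pm$ as $d\to\infty$. For large $d$, the squared Hellinger distance per observation is at most $C/n$. Le Cam's two-point bound gives $\mathcal R_n(\rho)\ge c\delta_T^2$, as required. ∎

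*Theorem 6.* Let $\Lambda>2$, and apply Lemma A.4 with $r=\rho^2$ and $T=(2/\Lambda)\log n$. Suppose that a pairwise estimator with score $h$ has worst-case risk $\mathcal R$. When the outcomes are fixed at $(y,y')$, its variance is at least ${\rm Var}(h)/n^2$. Thus, for every $(y,y')$,
$$|\mathbb Eh-g(y,y')|\le\sqrt{\mathcal R},\qquad\|h\|_2\le1+(n+1)\sqrt{\mathcal R}.\tag{A.7}$$

Now draw $(y,y')$ at random. Start from a common string of $d\ell$ fair bits and choose $\min(D^\pm,d)$ blocks uniformly. In each chosen block, set $(y_k,y'_k)=(1,0)$ at one uniform position. Let $\mu^\pm$ be the resulting laws of one observed pair.

Each difference is visible with probability $\rho^2$. Given that a block shows no difference, the likelihood ratio of a chosen to an unchosen block is an average of $\ell$ bounded i.i.d. variables with mean one. It tends to one in $L^1$. As before, the pair can be simulated from its number of visible differences with vanishing error. Hence ${\rm LC}(\mu^+,\mu^-)\le Cn^{-2}$ for suitably large $d$ and $\ell$.

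The means of $g(y,y')$ under the two constructions differ by $\delta_T$. By (A.7) and the Cauchy–Schwarz inequality,
$$\delta_T-2\sqrt{\mathcal R}\le\Big|\int h\,d(\mu^+-\mu^-)\Big|\le\Big\{{\rm LC}(\mu^+,\mu^-)\int h^2\,d(\mu^++\mu^-)\Big\}^{1/2}\le C\big(n^{-1}+\sqrt{\mathcal R}\big).$$
Since $\delta_T\ge cn^{-1/\Lambda}/\log n$, we obtain $\mathcal R\ge cn^{-2/\Lambda}(\log n)^{-2}$. ∎

### A.7 Unknown propensity scores

*Proof of Proposition 7.* (i) Put $\eta=(\rho-\rho_*)/2$. Delete each endpoint that is observed fewer than $(\rho-\eta)n$ times in either arm. Any given endpoint is deleted with probability at most $2e^{-2n\eta^2}$, independently of the outcomes. Deletion therefore changes the target by at most $Ce^{-n\eta^2}$ in $L^2$.

Condition on the number of observations of every endpoint in each arm. The observed entries then form independent uniform subsets. At a retained endpoint, go through the first $\lfloor\eta n\rfloor$ records in order. Given the earlier ones, record $i$ is observed with probability
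$$\frac{\text{total observed}-\text{number observed so far}}{n-i+1}.$$
This probability is known and is at least $\rho_*$. Sequential thinning therefore produces exactly i.i.d. Bernoulli$(\rho_*)$ indicators for these records, independent of the totals and the outcomes. Apply the estimators of Theorem 5 to them.

(ii) Condition on the fitted mechanism. Let $\mathbb P$ and $\widehat{\mathbb P}$ be the laws of the sample and the thinning variables under the true and fitted mechanisms, with the same covariate and outcome distributions. The target is the same under both, and ${\rm KL}(\mathbb P\,\|\,\widehat{\mathbb P})=O_p(1)$.

Let $\mathcal E$ be the event that the error exceeds $M$ times the root mean squared error bound. Then $\widehat{\mathbb P}(\mathcal E)\le M^{-2}$, and the data-processing inequality gives
$$\mathbb P(\mathcal E)\le\frac{{\rm KL}(\mathbb P\,\|\,\widehat{\mathbb P})+\log2}{2\log M}.$$
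Letting $M\to\infty$ proves the claim. ∎
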